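\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{thmtools,thm-restate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\K}{\mathrm{K}}
\newcommand{\M}{\mathscr{M}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\qeddef}{\hfill${\scriptstyle\blacktriangleleft}$}

\title{Proving Generic Consistency with a Single Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Knower Paradox can be avoided by assuming that knowledge is factive without assuming that its factivity is known. How much work does it take to show this? For a propositional modal logic without the rule of necessitation, Alexander and Pedersen proved it over every generic or closed generic background theory. Their proof declares the Knower sentence false and then builds a second model to justify that choice. This paper proves their theorem in full with one model, directly from the definitions. The Knower sentence is given whichever truth value its defining axiom demands, and its falsity then follows from factivity. Over the same background theories, the argument handles any family of self-referential definitions of distinct atoms, provided the defined atoms occur in the defining formulas only under the knowledge operator.
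\end{abstract}

\section{Introduction}

A familiar way to prove an epistemic theory consistent is to read ``known'' as ``entailed by the agent's axioms'' and to check that those axioms come out true. If they do, so do their consequences, and the agent is factive. The check becomes delicate when an axiom requires that something \emph{not} be known. One must then establish a non-entailment, which ordinarily calls for a second model.

The main theorem of Alexander and Pedersen \cite[Theorems 19 and 20]{AP} is proved in this way. Let $H$ be a generic or closed generic theory, and let $U$ result from adding the Knower axiom $p\leftrightarrow\K\neg p$ to $H$ and closing under $\K$. The theorem says that $U$ and the factivity schema both hold when knowledge is entailment from $U$ and $p$ is false, whatever values the other atoms take. Having made $p$ false, the proof in \cite{AP} must show that $U\not\models\neg p$. To do so it verifies all of $U$ a second time, in a model where every formula is known.

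We show that the second model can be omitted. Give $p$ the truth value of $\K\neg p$, without asking what that value is. The Knower axiom then holds by construction, so the model satisfies $U$, so it is factive. Factivity in turn makes $p$ false. The non-entailment which the earlier proof needs as an input thus becomes a by-product.

The ingredients have a history. Generic theories originate with Alexander \cite{fast,selfref}, and the models used here descend from Carlson's knowing entities \cite{carlson}. Factivity is exempt from necessitation already in Solovay's logic GLS \cite{solovay}, which \'Egr\'e \cite{egre} applied to the Knower Paradox (cf.\ de Vos et al.\ \cite{devos}). Closest to our argument are Alexander's consistency proofs for particular theories over arithmetic, \cite[Theorem 1.2]{global} and \cite{machine}, which use one model and derive factivity exactly as we do. In \cite[Theorem 1.2]{global} a self-referential sentence gets its truth value automatically, and our choice of a value for $p$ imitates this. Our last step is essentially G\"odel's argument that a sound theory cannot prove a sentence asserting its own unprovability \cite[\S1]{godel}. Our contribution is the observation that these ideas, taken in this order, remove the auxiliary construction from \cite{AP}. The proof there is the only earlier one we know that covers arbitrary generic theories.

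Section \ref{sec:prelim} fixes the logic, Section \ref{sec:knower} recalls the paradox, and Section \ref{sec:generic} defines genericity. Section \ref{sec:main} contains the new proof, compares it with the old one, and states an extension to simultaneous definitions. Section \ref{sec:negative} shows that in this extension the truth values cannot always be chosen independently of the background theory. Section \ref{sec:discussion} concludes, and Appendix \ref{app:proofs} proves the two supplementary results.

\section{Preliminaries}
\label{sec:prelim}

We use the logic of \cite{AP}, over a fixed nonempty set of propositional atoms.

\begin{definition}
\emph{Formulas} are built from atoms using $\neg,\wedge,\vee,\rightarrow$ and a unary operator $\K$. The expression $\varphi\leftrightarrow\psi$ abbreviates $(\varphi\rightarrow\psi)\wedge(\psi\rightarrow\varphi)$. The \emph{basic} formulas are the atoms and the formulas $\K\varphi$. A \emph{theory} is any set of formulas.\qeddef
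\end{definition}

\begin{definition}
A \emph{model} $\M$ is an arbitrary assignment of truth values to the basic formulas, extended to all formulas by the classical truth tables. We write $\M\models\varphi$ when $\varphi$ is true in $\M$, and $\M\models U$ when all members of the theory $U$ are. A theory $U$ is \emph{consistent} when some model satisfies it. It \emph{entails} $\varphi$, written $U\models\varphi$, when every model satisfying $U$ satisfies $\varphi$. Formulas true in all models are \emph{valid}.\qeddef
\end{definition}

No rule of necessitation is built in: $U\models\varphi$ need not imply $U\models\K\varphi$.

\begin{definition}
A theory $U$ is \emph{closed} when $\varphi\in U$ implies $\K\varphi\in U$. The least closed theory including a theory $X$ is denoted $\cl(X)$. It consists of the formulas $\varphi,\K\varphi,\K\K\varphi,\ldots$ for $\varphi\in X$.\qeddef
\end{definition}

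In particular, every member of $\cl(X)$ outside $X$ is $\K\psi$ for some $\psi\in\cl(X)$.

\begin{definition}
We name three schemas, identifying each with the set of its instances:
\begin{itemize}
\item[] $\mathbf V$:\quad $\K\varphi$, for $\varphi$ valid.
\item[] $\mathbf K$:\quad $\K(\varphi\rightarrow\psi)\rightarrow(\K\varphi\rightarrow\K\psi)$.
\item[] $\mathbf T$:\quad $\K\varphi\rightarrow\varphi$ (factivity).\qeddef
\end{itemize}
\end{definition}

\section{A Propositional Form of the Knower Paradox}
\label{sec:knower}

For motivation we recall the paradox of Kaplan and Montague \cite{KM}, as formulated in \cite[Theorem 10]{AP}.

\begin{theorem}[The Knower Paradox]
For any atom $p$, the theory $\cl(\mathbf V\cup\mathbf K\cup\mathbf T\cup\{p\leftrightarrow\K\neg p\})$ is inconsistent.
\end{theorem}

\begin{proof}
Let $\alpha$ be $p\leftrightarrow\K\neg p$ and let $\beta$ be $\K\neg p\rightarrow\neg p$. The formula $\alpha\rightarrow(\beta\rightarrow\neg p)$ is valid, so any model of the theory satisfies $\neg p$. It also satisfies $\K(\alpha\rightarrow(\beta\rightarrow\neg p))$, $\K\alpha$, and $\K\beta$. Two instances of $\mathbf K$ give $\K\neg p$, and then $\alpha$ gives $p$, a contradiction.
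\end{proof}

The derivation of $\neg p$ uses only $\alpha$ and factivity. The derivation of $p$ uses $\K\beta$, which is knowledge of factivity. The remedy studied in \cite{AP} is therefore to add $\mathbf T$ only after the closure has been taken.

\section{Generic and Closed Generic Theories}
\label{sec:generic}

The background axioms for which the remedy is to work are singled out by the next two definitions \cite[Definitions 12 and 13]{AP}.

\begin{definition}
For a theory $U$ and a set $S$ of atoms, $\M_{U,S}$ is the model in which:
\begin{itemize}
\item[(i)] an atom is true exactly when it belongs to $S$; and
\item[(ii)] a formula $\K\varphi$ is true exactly when $U\models\varphi$.\qeddef
\end{itemize}
\end{definition}

Clause (ii) does not mention $S$. Once $U$ is fixed, we may therefore consult the truth values of the formulas $\K\varphi$ in choosing $S$, without circularity.

\begin{definition}
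A theory $H$ is \emph{generic} when $\M_{U,S}\models H$ for all theories $U\supseteq H$ and all sets $S$ of atoms. It is \emph{closed generic} when this holds for all closed $U\supseteq H$ and all $S$.\qeddef
\end{definition}

For example, $\mathbf V\cup\mathbf K$ is generic, since the consequences of any theory include the valid formulas and are closed under modus ponens.

\section{Two Consistency Statements}
\label{sec:main}

The first statement comprises Theorems 19 and 20 of \cite{AP}, where $U$ is called $(T_{KP})_0$ and $U\cup\mathbf T$ is called $T_{KP}$. Our proof uses nothing above except the definitions.

\begin{theorem}[Alexander and Pedersen]
\label{thm:main}
Suppose $H$ is generic or closed generic, $p$ is an atom, and
\[
U=\cl\bigl(H\cup\{p\leftrightarrow\K\neg p\}\bigr).
\]
Then $\M_{U,S}\models U\cup\mathbf T$ for every set $S$ of atoms with $p\notin S$. Consequently $U\cup\mathbf T$ is consistent.
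\end{theorem}

\begin{proof}
Put $S'=S\cup\{p\}$ if $U\models\neg p$, and $S'=S$ otherwise. Let $\M=\M_{U,S'}$.

The model $\M$ satisfies $p\leftrightarrow\K\neg p$ by the choice of $S'$. It satisfies $H$ because $U$ is a closed superset of $H$, and it satisfies $\K\psi$ for each $\psi\in U$ because $U\models\psi$. Thus $\M\models U$.

It follows that $\M\models\mathbf T$: if $\M\models\K\varphi$, then $U\models\varphi$, and so $\M\models\varphi$.

Now $p\rightarrow\K\neg p$ and $\K\neg p\rightarrow\neg p$ both hold in $\M$, so $p$ is false in $\M$. Hence $S'=S$.
\end{proof}

The saving can be located precisely. The proof in \cite[Appendix A]{AP} has four cases. Its Cases 1, 3, and 4 treat $H$, the formulas $\K\psi$, and $\mathbf T$, and we treat these in the same way. Its Case 2, for the Knower axiom, is the bulk of the argument. That case introduces the theory $T_\infty$ of all formulas and a model based on it, appeals to genericity again at $T_\infty$, verifies $U$ in the new model through three subcases, and concludes that $U\not\models\neg p$. All of this is replaced by the definition of $S'$ and the last line above. What remains is one model, one verification of $U$, and one appeal to genericity.

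Moreover, consistency is established before the last line, and until then all that matters about $\K\neg p$ is that its truth value does not depend on the value assigned to $p$. So the same argument applies to any formula in which $p$ is \emph{modalized}, that is, occurs only within the scope of $\K$. This is the usual condition on fixed points in modal logic (see \cite{smorynski,ghari}).

\begin{restatable}{theorem}{simultaneous}
\label{thm:simultaneous}
Suppose $H$ is generic or closed generic and $P$ is a set of atoms. For each $p\in P$, let $\delta_p$ be a formula in which members of $P$ occur only within the scope of $\K$, and put
\[
U=\cl\bigl(H\cup\{p\leftrightarrow\delta_p : p\in P\}\bigr).
\]
For every set $S$ of atoms disjoint from $P$, there is exactly one $Q\subseteq P$ such that $\M_{U,S\cup Q}\models U\cup\mathbf T$. Consequently $U\cup\mathbf T$ is consistent.
\end{restatable}

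The details are in Appendix \ref{app:proofs}. For instance, given distinct atoms $p,q,r,e$, the theorem accommodates two forms of the Knower together with the Examiner sentence of \cite{egre} (see also \cite[\S2]{ghari}):
\[
p\leftrightarrow\K\neg p,\qquad
q\leftrightarrow\neg\K q,\qquad
r\leftrightarrow\bigl(\K\neg r\vee(e\wedge\neg\K(r\rightarrow e))\bigr).
\]

\section{A Negative Result about Prescribed Truth Values}
\label{sec:negative}

The proof in \cite{AP} can start by making $p$ false because, for the Knower axiom, that value is right for every generic $H$. For other definitions covered by Theorem \ref{thm:simultaneous}, there may be no such value.

\begin{restatable}{proposition}{dependence}
\label{prop:dependence}
Let $p$ be an atom and let $\tau$ be $p\vee\neg p$. The theories $H_0=\emptyset$ and $H_1=\{\K\tau\}$ are generic. Put $U_i=\cl(H_i\cup\{p\leftrightarrow\K\K\tau\})$ for $i=0,1$. Then for every set $S$ of atoms:
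\begin{itemize}
\item[\textup{(i)}] $\M_{U_0,S}\models U_0$ implies $p\notin S$; and
\item[\textup{(ii)}] $\M_{U_1,S}\models U_1$ implies $p\in S$.
\end{itemize}
\end{restatable}

This too is proved in Appendix \ref{app:proofs}.

\section{Discussion}
\label{sec:discussion}

Theorem \ref{thm:main} makes two assertions: that the weakened theory has a model, and that the Knower sentence is false in it. Taken in that order, neither needs a countermodel. The first holds because a generic theory leaves the atoms free to obey their definitions. The second is the half of the Knower Paradox that survives when knowledge of factivity is given up.

As reported in \cite[footnote 2]{AP}, Aldini et al.\ \cite{aldini} raise the prospect of resolving several paradoxes at once by this weakening. Theorem \ref{thm:simultaneous} achieves that for paradoxes presented by modalized definitions of distinct atoms over a generic or closed generic background. It makes no claim about assumptions of other forms, such as the knowability schema in Fitch's paradox.

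\appendix

\section{Proofs}
\label{app:proofs}

\simultaneous*

\begin{proof}[Proof of Theorem \ref{thm:simultaneous}]
Each $\delta_p$ is a truth-functional combination of atoms outside $P$ and formulas $\K\varphi$. Its truth value in $\M_{U,S\cup Q}$ is therefore the same for all $Q\subseteq P$. So $\M_{U,S\cup Q}$ satisfies all the axioms $p\leftrightarrow\delta_p$ exactly when
\[
Q=\{p\in P : \M_{U,S}\models\delta_p\}.
\]
This proves uniqueness. For existence, take this $Q$ and let $\M=\M_{U,S\cup Q}$. Besides the axioms $p\leftrightarrow\delta_p$, the model $\M$ satisfies $H$, since $U$ is a closed superset of $H$, and it satisfies $\K\psi$ for each $\psi\in U$. Thus $\M\models U$. If $\M\models\K\varphi$, then $U\models\varphi$ and so $\M\models\varphi$. Hence $\M\models\mathbf T$.
\end{proof}

\dependence*

\begin{proof}[Proof of Proposition \ref{prop:dependence}]
The empty theory is vacuously generic, and $H_1$ is generic because every theory entails $\tau$. If $\M_{U_i,S}\models U_i$, then the axiom $p\leftrightarrow\K\K\tau$ shows that $p\in S$ exactly when $U_i\models\K\tau$. Since $\K\tau\in U_1$, this gives (ii).

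For (i), let $\mathscr N$ make $\K\tau$ false and every other basic formula true. Then $\mathscr N$ satisfies $p\leftrightarrow\K\K\tau$, both sides being true. The remaining members of $U_0$ are basic formulas different from $\K\tau$, so $\mathscr N\models U_0$. Hence $U_0\not\models\K\tau$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{aldini}
A. Aldini, S. A. Alexander \& P. Graziani (2022): \emph{Knowledge-of-own-Factivity, the Definition of Surprise, and a Solution to the Surprise Examination Paradox}. In: CIFMA, Springer, pp. 383--399.

\bibitem{global}
S. A. Alexander (2012): \emph{The Rule of Global Necessitation}. arXiv:1210.1259.

\bibitem{machine}
S. A. Alexander (2014): \emph{A Machine that Knows its own Code}. Studia Logica 102, pp. 567--576. arXiv:1305.6080.

\bibitem{fast}
S. A. Alexander (2015): \emph{Fast-Collapsing Theories}. Studia Logica 103(1), pp. 53--73. arXiv:1311.3013.

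\bibitem{selfref}
S. A. Alexander (2020): \emph{Self-Referential Theories}. The Journal of Symbolic Logic 85(4), pp. 1687--1716. arXiv:2008.11535.

\bibitem{AP}
S. A. Alexander \& A. P. Pedersen (2023): \emph{Strengthening Consistency Results in Modal Logic}. In: TARK 2023, EPTCS 379, doi:10.4204/EPTCS.379.4. arXiv:2307.05053.

\bibitem{carlson}
T. J. Carlson (2000): \emph{Knowledge, Machines, and the Consistency of Reinhardt's Strong Mechanistic Thesis}. Annals of Pure and Applied Logic 105, pp. 51--82.

\bibitem{egre}
P. \'Egr\'e (2005): \emph{The Knower Paradox in the Light of Provability Interpretations of Modal Logic}. Journal of Logic, Language and Information 14(1), pp. 13--48.

\bibitem{ghari}
M. Ghari (2014): \emph{A Note on Fixed Points in Justification Logics and the Surprise Test Paradox}. arXiv:1403.4407.

\bibitem{godel}
K. G\"odel (1931): \emph{\"Uber formal unentscheidbare S\"atze der Principia Mathematica und verwandter Systeme I}. Monatshefte f\"ur Mathematik und Physik 38, pp. 173--198.

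\bibitem{KM}
D. Kaplan \& R. Montague (1960): \emph{A Paradox Regained}. Notre Dame Journal of Formal Logic 1(3), pp. 79--90.

\bibitem{smorynski}
C. Smory\'nski (1985): \emph{Self-Reference and Modal Logic}. Springer.

\bibitem{solovay}
R. M. Solovay (1976): \emph{Provability Interpretations of Modal Logic}. Israel Journal of Mathematics 25, pp. 287--304.

\bibitem{devos}
M. de Vos, R. Verbrugge \& B. Kooi (2023): \emph{Solutions to the Knower Paradox in the Light of Haack's Criteria}. Journal of Philosophical Logic 52(4), pp. 1101--1132.

\end{thebibliography}

\end{document}
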